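# MoMo-Adam on Convex Problems: Divergence and a Critical Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

MoMo (Schaipp et al., 2024) is a Polyak-type learning rate for momentum methods that converges on convex interpolation problems. We determine how far this guarantee extends to MoMo-Adam, the version with Adam's preconditioner, when it is given the exact optimal value and uses no weight decay.

For every $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, $\epsilon>0$ and every constant learning-rate cap, we construct a smooth, convex, Lipschitz function of three variables on which the loss tends to infinity, without gradient noise. We then locate the onset of divergence for the uncapped method. Consider convex Lipschitz interpolation problems on $\mathbb R^d$ with a sharp minimum and condition number $\kappa$. If $\frac12\le\beta_2<1$ and $\beta_1\le\beta_2$, the method converges linearly for $\kappa\le\frac13(1-\beta_1)d^{-3/4}(1-\beta_2)^{-1/2}$. If $d\ge8$ and $\beta_2$ is close to one, it diverges exponentially, for a suitable choice of subgradients, on a problem with $\kappa\le C\max\{1,(d(1-\beta_2))^{-1/2}\}$. For fixed $d\ge8$ and $\beta_1$, the critical condition number is therefore $\Theta((1-\beta_2)^{-1/2})$ as $\beta_2\to1$.

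## 1 Introduction

Tuning a learning rate is expensive, and Polyak-type methods avoid part of this cost by computing the step from the loss value. Schaipp et al. (2024) combined this idea with momentum. They average past linearizations of the loss and truncate the average at a lower bound. With the Euclidean metric this gives MoMo, and with the metric of Adam (Kingma & Ba, 2015) it gives MoMo-Adam.

Their convergence analysis has two parts. A lemma shows that, for any preconditioner, a step does not increase the distance to a solution in the current metric. A theorem then gives an $\mathcal O(1/\sqrt K)$ rate for uncapped MoMo on convex interpolation problems. The theorem does not cover MoMo-Adam, although the lemma suggests that it might.

Here we show that the theorem does not extend to MoMo-Adam. Adam's metric changes between steps, and a convex function can exploit these changes indefinitely. We also show that convergence survives on well-conditioned problems, and we find the order of the threshold in $\beta_2$.

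### 1.1 The Setting

Consider the problem
$$\min_{x\in\mathbb R^d}f(x),\qquad f(x):=\mathbb E_{s\sim\mathcal D}[f(x,s)],$$
where every $f(\cdot,s)$ is convex, nonnegative and $G$-Lipschitz. We assume *interpolation*: the set $X^*:=\{x: f(x,s)=0\text{ for all }s\}$ is nonempty. The problem is *sharp* if, for some $\mu>0$,
$$f(x)\ge\mu\operatorname{dist}(x,X^*)\quad\text{for all }x.$$
We then call $\kappa:=G/\mu$ its *condition number*.

We study MoMo-Adam (Schaipp et al., 2024, Algorithm 2) without weight decay and with the exact lower bound zero. Draw $s_k$ independently and let $g_k\in\partial f(x^k,s_k)$. Starting from $M_0=0$ and $v_0=0$, set
$$
\begin{aligned}
M_k(x)&=\beta_1M_{k-1}(x)+f(x^k,s_k)+\langle g_k,x-x^k\rangle,\qquad u_k=\nabla M_k,\\
v_k&=\beta_2v_{k-1}+(1-\beta_2)\,g_k\odot g_k,\qquad \hat v_k=v_k/(1-\beta_2^k),\\
\mathbf D_k&=\operatorname{Diag}\big(\epsilon\mathbf 1+\sqrt{\hat v_k}\big),\\
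x^{k+1}&=x^k-t_k\mathbf D_k^{-1}u_k,\qquad
t_k=\min\Big\{\frac{\alpha(1-\beta_1)}{1-\beta_1^k},\ \frac{(M_k(x^k))_+}{\|u_k\|^2_{\mathbf D_k^{-1}}}\Big\}.
\end{aligned}\tag{1}
$$
This is the original algorithm with its averages divided by $1-\beta_1$. Throughout, $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\epsilon>0$, and no step is taken if $u_k=0$. We call $\alpha\in(0,\infty]$ the *cap*. The *uncapped* method has $\alpha=\infty$, as in the theorem of Schaipp et al.

### 1.2 Background and Contributions

**Polyak step sizes with preconditioning.** The step size of Polyak (1969) has been extended to stochastic problems (Loizou et al., 2021) and to momentum (Wang et al., 2023; Schaipp et al., 2024). Vaswani et al. (2020) analyze it with AdaGrad and AMSGrad, whose preconditioners are monotone, assuming bounded iterates. Versions with Adam's preconditioner are proposed by Abdukhakimov et al. (2023) and Oikonomou et al. (2025). The negative results of Orabona & D'Orazio (2025) concern an underestimated optimal value or a lack of interpolation.

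*Contributions.* We prove linear convergence of uncapped MoMo-Adam on sharp problems with small enough condition number, when $\beta_1\le\beta_2$ (Theorem 4.1). We assume neither bounded iterates nor a monotone preconditioner, and the rate does not depend on $\epsilon$.

**Counterexamples for Adam.** Reddi et al. (2018) showed that Adam can fail in online and stochastic convex optimization. Heilman & Mohanty (2026) extended this to all $(\beta_1,\beta_2)$. These examples use losses with conflicting minimizers, which interpolation excludes. Deterministic examples include limit cycles near a minimizer (Bock & Weiß, 2019) and a nonconvex function (Toint, 2023). Karimireddy et al. (2019) and Parshakova et al. (2026) use a narrow convex valley to defeat sign-based methods, and our Section 5 borrows this valley.

*Contributions.* We give a deterministic, smooth, convex example in $\mathbb R^3$ on which the loss of MoMo-Adam tends to infinity (Theorem 3.1). Such an example exists for every choice of $\beta_1,\beta_2,\epsilon$ and constant cap, including the defaults.

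**The role of $\beta_2$.** Zhang et al. (2022) showed that Adam on finite sums passes from divergence to convergence as $\beta_2$ increases, with a threshold that depends on the number of mini-batches.

*Contributions.* For uncapped MoMo-Adam we find a transition that is present without noise and is governed by conditioning. In fixed dimension $d\ge8$ and for fixed $\beta_1$, it occurs at $\kappa\asymp(1-\beta_2)^{-1/2}$ as $\beta_2\to1$ (Corollary 5.2). We also determine the fastest possible rate of divergence up to absolute constants, when $d\ge8$ and $1-\beta_2$ is at most a small constant and at most $1/d$.

## 2 The Projection Viewpoint

The uncapped method projects $x^k$ onto the half-space $\{M_k\le0\}$ in the metric $\mathbf D_k$. The next lemma adapts the analysis of Schaipp et al. (2024, Section 5) and Wang et al. (2023) to (1). Its proof is in Appendix B.1.

**Lemma 2.1.** Let $\alpha=\infty$. Then $M_k(x^k)=f(x^k,s_k)$ and $M_k(x^{k+1})=0$ for all $k$. Moreover, for every $y\in X^*$,
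$$\|x^{k+1}-y\|^2_{\mathbf D_k}\le\|x^k-y\|^2_{\mathbf D_k}-\frac{f(x^k,s_k)^2}{\|u_k\|^2_{\mathbf D_k^{-1}}},\tag{2}$$
with the convention $0/0=0$.

**Remark 2.2.** Both of our examples handle momentum in the same way. We first choose the models $M_k$ that the algorithm should build. We then take a maximum that includes the affine functions $M_k-\beta_1M_{k-1}$, and check that the $k$-th of them is active at $x^k$.

## 3 Divergence in Three Dimensions

Fix $\rho<1$ close to one. With indices taken modulo three, let
$$L_i(x):=x_i-\rho x_{i+1},\qquad Q:=\tfrac13(L_1+L_2+L_3),$$
and define
$$\varphi:=\max\{0,\ L_1-\beta_1Q,\ L_1-\beta_1L_3,\ L_2-\beta_1L_1,\ L_3-\beta_1L_2\}.\tag{3}$$

On this function the method visits the last three pieces cyclically. Step $k$ lowers coordinate $k$ and raises coordinate $k+1$. The first of these coordinates has seen larger recent gradients, so Adam's metric makes it move less. The sum of the coordinates therefore grows, and the loss grows with it.

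**Theorem 3.1.** Let $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, $\epsilon>0$ and $\alpha\in(0,\infty]$. There exist a point $x^1$ and a convex, $3$-Lipschitz, $C^\infty$ function $f:\mathbb R^3\to\mathbb R$, with Lipschitz gradient and $\min f=0$, such that the iterates (1) with exact gradients satisfy
$$f(x^k)\to\infty.$$
The growth is exponential in $k$ if $\alpha=\infty$, and linear if $\alpha<\infty$.

The function is a mollification of (3), and the proof is in Appendix B.2. It satisfies all assumptions on the problem in the convergence theorem for MoMo. For finite $\alpha$, the Polyak steps in our example grow until they reach the cap. From then on the updates coincide with those of Adam.

## 4 Convergence Analysis

Inequality (2) does not telescope, because $\mathbf D_{k+1}$ may be much larger than $\mathbf D_k$ in some coordinate. However, the entries of $\mathbf D_k$ are bounded and can only decrease slowly. Every increase must therefore be paid for by slow decreases, and the determinant of $\mathbf D_k$ keeps this account.

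**Theorem 4.1.** Let $\alpha=\infty$. For every problem as in Section 1.1 and every choice of subgradients,
$$\limsup_{K\to\infty}\frac1K\log\operatorname{dist}(x^K,X^*)\le\frac{d-1}4\log\frac1{\beta_2}.\tag{4}$$
If in addition $\beta_1\le\beta_2$ and the problem is sharp with condition number $\kappa$, then almost surely
$$\limsup_{K\to\infty}\frac1K\log\operatorname{dist}(x^K,X^*)\le\frac{d-1}4\log\frac1{\beta_2}-\frac{(1-\beta_1)^2}{16\sqrt d\,\kappa^2}.\tag{5}$$

The proof is in Appendix B.3. It is a variable-metric Fejér argument (Combettes & Vũ, 2013), but the changes of metric need not be summable. Products of preconditioner entries also appear in the analysis of unconstrained AdaGrad by Liu et al. (2023).

## 5 A Matching Lower Bound

The positive term in (5) may look like an artifact of the proof. We now show that it has the correct order.

Our example is a ring of narrow valleys, each with slope $\theta\approx1/\kappa$ along its floor. While the method zigzags in one valley, the metric there becomes large. A small gradient then pushes the iterate up the next valley, whose past gradients Adam has forgotten. Zigzagging doubles the loss relative to the valley floor, so the method switches only when the next valley is substantially higher.

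**Theorem 5.1.** There are absolute constants $c_0,c,C>0$ with the following property. Let $d\ge8$, $\beta_1\in[0,1)$, $\beta_2\in[1-c_0,1)$, $\epsilon>0$ and $\alpha=\infty$. There is a deterministic sharp problem on $\mathbb R^d$ with $X^*=\{0\}$ and
$$\kappa\le C\max\Big\{1,\ \frac1{\sqrt{d(1-\beta_2)}}\Big\},$$
together with a point $x^1$ and a choice of subgradients, such that
$$\liminf_{k\to\infty}\frac1k\log f(x^k)\ge c\min\{1,\ d(1-\beta_2)\}.$$

The proof is in Appendix B.4. Unlike Theorem 3.1, this example uses particular subgradients at kinks, and the function is scaled in proportion to $\epsilon$.

Let $\kappa_{\rm crit}$ be the supremum of all $\kappa$ for which uncapped MoMo-Adam satisfies $\operatorname{dist}(x^k,X^*)\to0$ almost surely on every sharp problem with condition number at most $\kappa$. Here all starting points and all choices of subgradients are allowed.

**Corollary 5.2.** Let $d\ge8$ and $\beta_2\ge\max\{\beta_1,\frac12,1-c_0\}$. Then
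$$\frac{1-\beta_1}{3\,d^{3/4}\sqrt{1-\beta_2}}\ \le\ \kappa_{\rm crit}\ \le\ C\max\Big\{1,\frac1{\sqrt{d(1-\beta_2)}}\Big\}.$$
If also $d(1-\beta_2)\le1$, then the supremum over all problems of the left side of (4) lies between $c\,d(1-\beta_2)$ and $\frac12d(1-\beta_2)$.

*Proof.* Combine Theorems 4.1 and 5.1, using $\log(1/\beta_2)\le2(1-\beta_2)$ and $f\le G\operatorname{dist}(\cdot,X^*)$. ∎

**Remark 5.3.** Under the assumptions of Theorem 5.1, once $d\ge1/(1-\beta_2)$ divergence occurs at a condition number bounded by an absolute constant. In contrast, with $\mathbf D_k=\mathbf{Id}$ inequality (2) gives linear convergence in expectation for every $\kappa$ and $d$.

## 6 Conclusion

The convergence theorem for MoMo cannot be extended to MoMo-Adam for any fixed hyperparameters. For the uncapped method on sharp problems in fixed dimension $d\ge8$, with $\beta_1$ fixed and $\kappa$ large, a second-moment memory $1/(1-\beta_2)$ of order $\kappa^2$ is both necessary and sufficient.

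Our two bounds on $\kappa_{\rm crit}$ match in $\beta_2$ but differ by a factor of order $d^{1/4}/(1-\beta_1)$, which we have not closed. We have also not determined the threshold for a finite cap or for smooth strongly convex losses.

## A Auxiliary Lemmas

In the appendices we write $\beta:=\beta_1$, and $D_{k,i}$ for the $i$-th diagonal entry of $\mathbf D_k$. Each entry of $\sqrt{\hat v_k}$ is a weighted $\ell_2$-norm of past gradient entries, with weights summing to one. In particular $\epsilon\le D_{k,i}\le\epsilon+G$.

The first lemma uses the usual telescoping argument for adaptive methods (cf. Duchi et al., 2011).

**Lemma A.1.** If $\beta\le\beta_2$ and $\|g_k\|\le G$ for all $k$, then
$$(\epsilon+G)\sum_{k=1}^K\|u_k\|^2_{\mathbf D_k^{-1}}\le\frac{8\sqrt d\,G^2}{(1-\beta)^2}\Big(K+\frac1{1-\beta_2}\Big).$$

*Proof.* If $\epsilon\ge G$, use $\|u_k\|\le G/(1-\beta)$ and $D_{k,i}\ge\epsilon$. So let $\epsilon<G$.

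By Cauchy–Schwarz, $u_{k,i}^2\le(1-\beta)^{-1}\sum_{j\le k}\beta^{k-j}g_{j,i}^2$. For $j\le k$ we have $D_{k,i}\ge\beta_2^{(k-j)/2}\sqrt{v_{j,i}}$. Also $1-\beta/\sqrt{\beta_2}\ge1-\sqrt\beta\ge(1-\beta)/2$. Hence
$$\sum_{k\le K}\|u_k\|^2_{\mathbf D_k^{-1}}\le\frac2{(1-\beta)^2}\sum_{j\le K}\sum_i\frac{g_{j,i}^2}{\sqrt{v_{j,i}}}.$$
Next,
$$(1-\beta_2)\frac{g_{j,i}^2}{\sqrt{v_{j,i}}}=\frac{v_{j,i}-\beta_2v_{j-1,i}}{\sqrt{v_{j,i}}}\le2\big(\sqrt{v_{j,i}}-\sqrt{\beta_2v_{j-1,i}}\big).$$
Sum this over $i$ and $j$, using $\sum_i\sqrt{v_{j,i}}\le\sqrt d\,G$ and $1-\sqrt{\beta_2}\le1-\beta_2$. The double sum is then at most $2\sqrt d\,G\,(K+1/(1-\beta_2))$. Finally, $\epsilon+G\le2G$. ∎

The second lemma concerns (3). Define
$$P_1:=L_1-\beta Q,\qquad P_k:=L_k-\beta L_{k-1}\quad(k\ge2).$$
Suppose that $P_j$ is the piece used at step $j$ for all $j$. Then $M_k=L_k-\beta^kQ$, and $u_k$ and $\mathbf D_k$ do not depend on the iterates. For these sequences let
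$$w_k:=\frac{\mathbf D_k^{-1}u_k}{\|u_k\|^2_{\mathbf D_k^{-1}}},\qquad p_k:=-L_{k+1}(w_k),\quad q_k:=-L_{k-1}(w_k),\quad r_k:=L_k(w_k).$$

**Lemma A.2.** There is $c>0$, depending on $\beta,\beta_2,\epsilon$, such that the following holds for all $\rho<1$ close enough to one.

1. For all $k\ge1$, we have $p_k,q_k\in[c,1-c]$ and $|p_k+q_k-r_k|\le c$.
2. For all $k\ge2$, we have $p_k-q_k\ge c$ and $p_k+q_k-r_k\ge c(1-\rho)$.
3. As $k\to\infty$, $(p_k,q_k,r_k)$ converges geometrically to $(p,q,1)$, where $0<q<p<1<p+q$. The sequence $\|u_k\|^2_{\mathbf D_k^{-1}}$ converges geometrically to a positive limit.

*Proof.* First let $\rho=1$. Then $u_k=e_k-e_{k+1}$, and so $r_k=1$ and
$$p_k=\frac{D_{k,k}}{D_{k,k}+D_{k,k+1}},\qquad q_k=1-p_k,\qquad-\langle\mathbf 1,w_k\rangle=p_k-q_k.$$
The gradients are $g_1=e_1-e_2$ and $g_j=(1+\beta)e_j-e_{j+1}-\beta e_{j-1}$ for $j\ge2$.

Fix $k\ge2$ and put $\delta_l:=g_{k-l,k}^2-g_{k-l,k+1}^2$. For $l<k-1$ and $l\equiv0,1,2\pmod3$, this equals, respectively,
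$$2\beta+\beta^2,\qquad1-\beta^2,\qquad-1-2\beta.$$
For $l=k-1$ the same formulas hold with $\beta$ replaced by zero. All partial sums $\delta_0+\dots+\delta_l$ are therefore nonnegative, and $\delta_0+\delta_1\ge1$. Summation by parts gives $\sum_l\beta_2^l\delta_l\ge\beta_2(1-\beta_2)$, and hence
$$\hat v_{k,k}-\hat v_{k,k+1}\ge\beta_2(1-\beta_2)^2.$$
Since $D_{k,i}\in[\epsilon,\epsilon+3]$, the difference $p_k-q_k$ is bounded away from zero for $k\ge2$. Likewise $p_k$ and $q_k$ are bounded away from $0$ and $1$ for all $k$.

As $\rho\to1$, the vectors $g_k$ and $u_k$ converge uniformly in $k$. Hence so do $\mathbf D_k$ and $w_k$. Claims 1 and 2 now follow from the identity
$$p_k+q_k-r_k=-(1-\rho)\langle\mathbf 1,w_k\rangle.$$

For fixed $\rho$, the gradients $g_k$ with $k\ge2$ are cyclic shifts of one another. Thus $u_k$ and $\mathbf D_k$ converge geometrically after shifting the coordinates by $k$. Also $r_k=1+\beta^kQ(w_k)\to1$. This gives Claim 3. ∎

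## B Missing Proofs

### B.1 Proof of Lemma 2.1

Convexity gives $M_k(y)\le0$ for all $y\in X^*$. Suppose that $M_{k-1}(x^k)=0$, which holds for $k=1$. Then $M_k(x^k)=f(x^k,s_k)\ge0$.

If $u_k=0$, then $M_k$ is constant, so $M_k\equiv0$ and all claims hold. Otherwise (1) gives $M_k(x^{k+1})=0$. Moreover $\langle u_k,x^k-y\rangle\ge M_k(x^k)$, and expanding the square gives (2). ∎

### B.2 Proof of Theorem 3.1

Let
$$(X_k,Y_k,Z_k):=(L_k,L_{k+1},L_{k-1})(x^k),\qquad Q_k:=Q(x^k).$$
As long as $P_j$ is the active piece of $\varphi$ at $x^j$ for all $j\le k$, the update (1) reads
$$(X_{k+1},Y_{k+1},Z_{k+1})=(Y_k+p_kH_k,\ Z_k+q_kH_k,\ X_k-r_kH_k),\tag{6}$$
where
$$H_k=\min\{(X_k-\beta^kQ_k)_+,\ \bar H_k\},\qquad\bar H_k:=\frac{\alpha(1-\beta)}{1-\beta^k}\|u_k\|^2_{\mathbf D_k^{-1}}.$$

For $k\ge2$, the piece $P_k$ has value $X_k-\beta Z_k$. The other two cyclic pieces have values $Y_k-\beta X_k$ and $Z_k-\beta Y_k$. Therefore
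$$X_k>Y_k>Z_k\ \text{ and }\ X_k>0\quad\Longrightarrow\quad P_k\text{ is the unique active piece at }x^k.\tag{7}$$
Indeed, $P_k$ exceeds the other cyclic pieces by at least $X_k-Y_k$, and the zero piece by at least $(1-\beta)X_k$. It exceeds $P_1$ by at least $\beta(Q_k-Z_k)\ge\frac23\beta(Y_k-Z_k)$. If $\beta=0$, then $P_1$ is itself a cyclic piece and needs no separate comparison.

**Step 1: the start.** Let $\alpha=\infty$ until Step 4. For $\rho<1$ the map $x\mapsto(L_1,L_2,L_3)(x)$ is invertible, so we may prescribe
$$(X_1,Y_1,Z_1)=(1,1,1)+t\cdot\begin{cases}(3,\ \beta-4,\ 1-\beta),&\beta>0,\\(1,\ 0,\ -1),&\beta=0,\end{cases}$$
with small $t>0$. For $\beta>0$, the four nonzero pieces of (3) equal $1-\beta$ plus $t$ times
$$3,\qquad3-\beta(1-\beta),\qquad-4-2\beta,\qquad1+3\beta-\beta^2.$$
So $P_1$ is the unique active piece at $x^1$. This is also clear for $\beta=0$.

At $\rho=1$ we have $p_1=q_1=\frac12$. If also $t=0$, then (6) gives
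$$(X_2,Y_2,Z_2)=(1+h/2,\ 1+h/2,\ 1-h),\qquad h=1-\beta.$$
For $\beta>0$, the piece $P_2$ is the unique active piece in this state. For $\beta=0$, $\rho=1$ and small $t>0$, we have $X_2-Y_2=t$ and (7) applies.

Fix $t$ small, and then $\rho$ close to one. By continuity, $P_2$ is uniquely active at $x^2$, and $Y_2>Z_2$, $Q_2>0$ and $H_2>0$.

**Step 2: the order persists.** Let $k\ge2$, and suppose that $Y_k>Z_k$, $Q_k>0$ and $H_k>0$. Lemma 2.1 gives $Z_k=\beta^{k-1}Q_k$ and $Z_{k+1}=\beta^kQ_{k+1}$. By (6) and Lemma A.2,
$$
\begin{aligned}
Q_{k+1}-Q_k&=\tfrac13(p_k+q_k-r_k)H_k\in[0,\ cH_k/3],\\
X_{k+1}-Y_{k+1}&=Y_k-Z_k+(p_k-q_k)H_k\ge cH_k,\\
Y_{k+1}-Z_{k+1}&=\beta^{k-1}Q_k+q_kH_k-\beta^kQ_{k+1}\ge cH_k/2.
\end{aligned}
$$
Thus (7) applies at $k+1$, and $H_{k+1}\ge(1-\beta)Q_{k+1}\ge(1-\beta)Q_2$. By induction, $P_k$ is active at $x^k$ for all $k$. Its margin over the other pieces is bounded away from zero.

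**Step 3: exponential growth.** Since $X_k\ge Q_k$ for $k\ge3$, we have $Z_k/X_k\to0$ and $H_k/X_k\to1$. The ratio $\omega_k:=Y_k/X_k\in(0,1)$ therefore satisfies
$$\frac{X_{k+1}}{X_k}=p+\omega_k+o(1),\qquad\omega_{k+1}=\frac q{p+\omega_k}+o(1).$$
Let $\lambda$ be the positive root of $\lambda^2=p\lambda+q$. Lemma A.2 gives
$$1<\lambda<p+q<1+q.$$
Apply the Perron–Frobenius theorem to the primitive matrix $\left(\begin{smallmatrix}p&1\\q&0\end{smallmatrix}\right)$. It shows that the iterates of the map $\omega\mapsto q/(p+\omega)$ converge to $q/\lambda$, uniformly on $[0,1]$. Hence $\omega_k\to q/\lambda$ and $X_{k+1}/X_k\to\lambda$. So $\varphi(x^k)=H_k$ grows exponentially.

**Step 4: a finite cap.** Let $\alpha<\infty$. By Lemma A.2, the positive numbers $\bar H_k$ converge geometrically to some $\bar H>0$.

Start from $sx^1$ with $s>0$. By homogeneity, the orbit is $s$ times the uncapped orbit until the first index $n$ at which the cap binds. As $s\to0$ we have $n\to\infty$. By Step 3, the state at time $n$, in units of $\bar H$, is then within $o(1)$ of $(a,qa/\lambda,0)$ for some $a\in[1,\lambda]$.

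From this point consider the ideal recursion
$$(X,Y,Z)\mapsto(Y+p,\ Z+q,\ X-1).$$
Three steps add $p+q-1>0$ to each entry, and the first three states are
$$(a,\ qa/\lambda,\ 0),\qquad(qa/\lambda+p,\ q,\ a-1),\qquad(p+q,\ a-1+q,\ qa/\lambda+p-1).$$
Each of these triples is strictly decreasing, because $a-1<q<p<1$ and $qa/\lambda\le q$. The gaps are bounded away from zero uniformly in $a\in[1,\lambda]$. After time $n$, the first entry is always at least $\lambda$.

Recursion (6) with $H_k=\bar H_k$ is also a permutation followed by a translation. In units of $\bar H$, its translations converge geometrically to the ideal one. It therefore stays within $o(1)$ of the ideal orbit, uniformly over $k\ge n$.

For small $s$, condition (7) thus holds with uniform margins for all $k\ge n$. Moreover $X_k-\beta^kQ_k\ge(1-\beta^k)X_k>\bar H_k$ for $k>n$, so the cap keeps binding. By induction this recursion describes the true orbit, and $\varphi(x^k)=X_k-\beta Z_k$ grows linearly.

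**Step 5: smoothing.** In both cases the margins are bounded away from zero. So $\varphi$ is affine on a ball of some fixed radius around every $x^k$. Let $f$ be the convolution of $\varphi$ with a smooth symmetric probability density supported in a ball of smaller radius.

Then $f$ is convex, nonnegative, $3$-Lipschitz and $C^\infty$, and its gradient is Lipschitz. It has the same values and gradients as $\varphi$ at every $x^k$. Finally, all nonzero pieces of $\varphi$ equal $-(1-\beta)(1-\rho)R$ at the point $-R\mathbf 1$. Hence $f(-R\mathbf 1)=0$ for large $R$. ∎

### B.3 Proof of Theorem 4.1

If an iterate lies in $X^*$, then by Lemma 2.1 the method stays there and there is nothing to prove. Otherwise define
$$R_k:=\min_{y\in X^*}\|x^k-y\|^2_{\mathbf D_k},\qquad\xi_k:=\frac{f(x^k,s_k)}{\operatorname{dist}(x^k,X^*)},\qquad A_k:=(\epsilon+G)\|u_k\|^2_{\mathbf D_k^{-1}}.$$

**Step 1: one iteration.** We have $R_k\le(\epsilon+G)\operatorname{dist}(x^k,X^*)^2$. So (2) gives
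$$R_{k+1}\le\Big(\max_i\frac{D_{k+1,i}}{D_{k,i}}\Big)R_k\exp(-\xi_k^2/A_k).$$

**Step 2: the determinant.** Let
$$\chi_k:=\Big(\frac{\beta_2(1-\beta_2^k)}{1-\beta_2^{k+1}}\Big)^{1/2}\le1.$$
Every ratio $D_{k+1,i}/D_{k,i}$ is at least $\chi_k$. Therefore
$$\max_i\frac{D_{k+1,i}}{D_{k,i}}\le\chi_k^{-(d-1)}\frac{\det\mathbf D_{k+1}}{\det\mathbf D_k}.$$
The determinants telescope, and $\prod_{k<K}\chi_k^2\ge(1-\beta_2)\beta_2^K$. We obtain
$$\frac{\operatorname{dist}(x^K,X^*)^2}{\operatorname{dist}(x^1,X^*)^2}\le\frac{(1+G/\epsilon)^{d+1}}{\big((1-\beta_2)\beta_2^K\big)^{(d-1)/2}}\exp\Big(-\sum_{k<K}\frac{\xi_k^2}{A_k}\Big).\tag{8}$$
Dropping the exponential proves (4).

**Step 3: sharpness.** We have $0\le\xi_k\le G$, and the conditional mean of $\xi_k$ given the past is at least $\mu$. On the event that $X^*$ is never reached, the strong law for bounded martingale differences gives $\liminf_K K^{-1}\sum_{k<K}\xi_k\ge\mu$ almost surely. By Cauchy–Schwarz and Lemma A.1,
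$$\liminf_K\frac1K\sum_{k<K}\frac{\xi_k^2}{A_k}\ge\liminf_K\frac{(\sum_{k<K}\xi_k)^2}{K\sum_{k<K}A_k}\ge\frac{(1-\beta)^2}{8\sqrt d\,\kappa^2}.$$
Inserting this into (8) proves (5). ∎

### B.4 Proof of Theorem 5.1

Let $\eta>0$ be a sufficiently small absolute constant. The constants in $O(\cdot)$, and the constant $c_1$ below, are absolute and do not depend on $\eta$. Put $\gamma:=1-\beta_2$ and assume $\gamma\le c_0:=\eta^3$. Define
$$m:=\Big\lfloor\frac{d-2}2\Big\rfloor\ge3,\qquad T:=\Big\lceil\max\Big\{\eta^{-3},\frac1{\eta^2\gamma m}\Big\}\Big\rceil,\qquad\theta:=\sqrt{\eta/T}\le\eta^2,\qquad\nu:=\sqrt{\min\{1,\gamma T\}}.$$
Multiplying $f$ and $\epsilon$ by the same number changes neither the uncapped iterates nor $\kappa$. We may therefore assume that $\epsilon=\eta^2\nu$.

**Step 1: the function.** Group the coordinates into blocks $(x_j',x_j'')$, indexed by $j\in\mathbb Z_m$ and by one extra symbol $\circ$. A leftover coordinate, if there is one, stays zero. Let
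$$y_j:=x_j'-x_j'',\qquad z_j:=x_j'+x_j'',$$
$$\ell_j:=\theta(z_j-\eta z_{j+1})\quad(j\in\mathbb Z_m),\qquad\ell_\circ:=\theta z_\circ,$$
$$F_j:=|y_j|+\ell_j,\qquad E_j:=|y_j|-\ell_j.$$
Define
$$f:=\max\Big\{\tfrac\theta4\|x\|,\ \ F_\circ,\ \ F_\circ+\beta E_\circ,\ \ F_1+\beta E_\circ,\ \ \max_{j\in\mathbb Z_m}(F_j+\beta E_j),\ \ \max_{j\in\mathbb Z_m}(F_{j+1}+\beta E_j)\Big\}.$$
This function is convex and $3$-Lipschitz. It satisfies $f(0)=0$ and $f\ge\frac\theta4\|x\|$. Thus $\kappa\le12/\theta$, which is the claimed bound.

Start with all $y_j=0$, with $z_{1-l}=(2/3)^l$ for $0\le l<m$, and with $z_\circ$ large.

**Step 2: phases.** The run consists of phases $\circ,1,2,\dots$, where the numbered phases cycle through $\mathbb Z_m$. The successor of $\circ$ is $1$, and the successor of $i\in\mathbb Z_m$ is $i+1$. During phase $i$ the model will be
$$M_k=\sigma_ky_i+\ell_i,\qquad\sigma_k\in\{\pm1\}.$$
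After a step with this model, Lemma 2.1 gives $y_i=-\sigma_k\ell_i$. We will have $\ell_i>0$, so that $E_i=0$ and $F_i=2\ell_i$. Writing $i^+$ for the successor of $i$, we will show that at this new point
$$f=\max\{F_i,F_{i^+}\}.\tag{9}$$

Given (9), we choose the next subgradient as follows.

- If $F_i>F_{i^+}$, we use the term $F_i+\beta E_i$. Its linearization is $(-\sigma_ky_i+\ell_i)-\beta M_k$. So the phase continues with $\sigma_{k+1}=-\sigma_k$.
- Otherwise we use the term $F_{i^+}+\beta E_i$. It has the linearization $(\sigma y_{i^+}+\ell_{i^+})-\beta M_k$, where $\sigma y_{i^+}=|y_{i^+}|$. So phase $i^+$ begins.

At $k=1$ we use the term $F_\circ$ with $\sigma_1=1$.

The nonzero gradients on a block $j\in\mathbb Z_m$ then come in *bursts* of the following form.

| Time | Gradient on block $j$ |
|---|---|
| phase $j-1$ | a multiple of $(1,1)$, with entries at most $\eta\theta$ in size |
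| first step of phase $j$ | $(\sigma+\theta,-\sigma+\theta)+\beta\eta\theta(1,1)$ |
| other steps of phase $j$ | $(1+\beta)(\sigma,-\sigma)+(1-\beta)\theta(1,1)$ |
| first step of phase $j+1$ | $-\beta(\sigma+\theta,-\sigma+\theta)$ |

Block $\circ$, and block $1$ in its first burst, follow the same table without the first row and without the term $\beta\eta\theta(1,1)$. If that term is removed, every gradient pair $(g',g'')$ satisfies
$$\big||g'|-|g''|\big|\le\theta(|g'|+|g''|).\tag{10}$$
With that term, (10) holds with $2\theta$ in place of $\theta$.

Let $D_j',D_j''$ be the current preconditioner entries on block $j$, and put
$$W_j:=\frac1{D_j'}+\frac1{D_j''},\qquad\delta_j:=\frac{D_j''-D_j'}{D_j'+D_j''}.$$
A step of phase $i\in\mathbb Z_m$ changes only blocks $i$ and $i+1$. Direct calculation gives
$$\Delta z_i=-t_kW_i(\theta+\sigma_k\delta_i),\qquad\Delta z_{i+1}=t_k\eta\theta W_{i+1},\qquad\Delta y_{i+1}=\delta_{i+1}\Delta z_{i+1},\tag{11}$$
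$$\frac{f(x^k)}{t_k}=\|u_k\|^2_{\mathbf D_k^{-1}}=(1+\theta^2+2\sigma_k\theta\delta_i)W_i+\eta^2\theta^2W_{i+1}.\tag{12}$$
In phase $\circ$ the same formulas hold without the terms for block $i+1$.

**Step 3: the initial phase.** This phase only serves to wait out the bias correction. The numbered blocks do not move during it. They satisfy $E_j<0$ and $F_j\le F_1$, with $F_1\in[0.9\theta,\theta]$. Also $\|x\|\le z_\circ+1$. Hence $f(x^1)=F_\circ$, and (9) holds after every step.

Inequality (10) passes to weighted $\ell_2$-norms. The entries of $\sqrt{\hat v_k}$ are at most $3$, so $|\delta_\circ|\le\theta(1-\epsilon/4)$. By (11) and (12), each step multiplies $z_\circ$ by a factor in $[1-5\theta^2,\ 1-\epsilon\theta^2/8]$.

The phase is therefore finite, and it lasts more than $1/\gamma$ steps if the initial $z_\circ$ is large enough. From now on $1-\beta_2^k\ge\frac12$.

**Step 4: the induction hypothesis.** At the start of phase $i\in\mathbb Z_m$, let $Z:=z_i$. We claim that:

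- **(a)** $0<z_{i-l}\le(2/3)^lZ$ for $1\le l<m$.
- **(b)** $|y_i|\le\theta Z/2$, and $|y_j|\le\theta z_j$ for all other $j\in\mathbb Z_m$.
- **(c)** $E_{i-1}\le0$, $E_\circ=0$ and $F_\circ\le\theta Z$.
- **(d)** Every earlier numbered phase lasted between $c_1T$ and $80T$ steps.

These claims hold when phase $1$ first begins, with $Z=1$. Assume them at the start of phase $i$, and consider at most its first $80T$ steps.

**Step 5: the metric.** A burst has $O(T)$ steps with bounded entries, so it contributes $O(\nu^2)$ to each entry of $\hat v_k$. By (d), consecutive bursts on one block are separated by at least
$$(m-2)c_1T-1\ge\frac{c_1}{6\eta^2\gamma}$$
steps. So all bursts before the current one together contribute at most
$$O(\nu^2)\,e^{-c_1/(6\eta^2)}\le(\eta\epsilon)^2.\tag{13}$$
We draw three consequences.

*First, $|\delta_i|\le\theta$.* The terms $\beta\eta\theta(1,1)$ occur once per burst, so their total weight in $\hat v_k$ is at most $4\gamma$. They change each entry of $\sqrt{\hat v_k}$ by at most $2\eta\theta\sqrt\gamma$. This is at most $\theta\epsilon$, because $\nu^2\ge\gamma\eta^{-3}$. By (10), the two entries of $\hat v_k$ on block $i$ therefore satisfy
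$$(1-\theta)\sqrt{\hat v'}\le(1+\theta)\sqrt{\hat v''}+2\theta\epsilon.$$
This is the inequality $(1-\theta)D_i'\le(1+\theta)D_i''$. The same holds with the two entries exchanged, which proves the claim.

*Second, $|\delta_{i+1}|\le2\eta\theta$.* In the current burst both coordinates of block $i+1$ have received equal gradients. By (10) with $2\theta$, and by (13), their entries of $\sqrt{\hat v_k}$ differ by at most $4\theta\eta\epsilon$. The claim follows since $D_{i+1}'+D_{i+1}''\ge2\epsilon$.

*Third, at the $n$-th step of the phase,*
$$\frac{W_{i+1}}{W_i}=O(\eta^{-2}),\qquad\text{and}\qquad\frac{W_{i+1}}{W_i}\ge\frac1{6\eta^2}\ \text{ if }n\ge T.\tag{14}$$
The upper bound holds because the preconditioner entries are $O(\nu)$ on block $i$ and at least $\epsilon$ on block $i+1$. For the lower bound, let $b:=\sqrt{1-\beta_2^n}$, so that $b\ge\nu/\sqrt2$. The entries on block $i$ are at least $b/2$. By (13), those on block $i+1$ are at most $2\epsilon+\sqrt2\,\eta\theta b\le3\eta^2b$.

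**Step 6: the motion.** Suppose that so far $0.9Z\le z_i\le Z$ and $0<z_{i+1}\le3Z$. Then $\ell_i>0$ and $f(x^k)=F_i\in[\theta Z/2,\ 3\theta Z]$. By (12) and (14), $t_kW_i=(1+O(\eta))f(x^k)$. Using $\theta^2=\eta/T$ in (11), we obtain
$$-O(\eta Z/T)\le\Delta z_i\le0,\qquad0<\Delta z_{i+1}\le O(Z/T),\tag{15}$$
$$\Delta z_{i+1}\ge\frac Z{24T}\quad\text{if }n\ge T.\tag{16}$$

While the phase continues, we have $\ell_{i+1}\le F_{i+1}<F_i\le2\theta Z$. This gives $z_{i+1}\le(2+\eta)Z$, and one more step adds at most $O(Z/T)$. Therefore, after each of the steps considered,
$$(1-O(\eta))Z\le z_i\le Z,\qquad z_{i+1}\le2.1Z,\qquad F_i=(2-O(\eta))\theta Z.$$
This confirms the supposition above. The second consequence in Step 5 gives
$$|y_{i+1}|\le\theta z_{i+1}^{\rm start}+O(\eta)\theta Z\le\big(\tfrac49+O(\eta)\big)\theta Z,\tag{17}$$
where $z_{i+1}^{\rm start}$ is the value at the start of the phase.

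**Step 7: verification of (9).** After each step $E_i=0$, so the two terms containing $E_i$ equal $F_i$ and $F_{i+1}$. We check that no other term is larger.

- For $j\in\mathbb Z_m\setminus\{i,i+1\}$, claims (a) and (b) give $F_j\le\frac43\theta Z<F_i$.
- Block $i-1$ does not move and $z_i$ does not increase, so $E_{i-1}\le0$ persists. This handles both terms containing $E_{i-1}$.
- For $j\in\mathbb Z_m\setminus\{i-1,i\}$ we have $E_j\le O(\eta)\theta Z$. For $j=i+1$ this follows from (17) and $z_{i+1}\ge z_{i+1}^{\rm start}$, and for the other $j$ from (a) and (b). So the terms containing these $E_j$ are at most $(\frac43+O(\eta))\theta Z<F_i$, except possibly $F_{i+1}+\beta E_{i+1}$.
- That remaining term equals $(1-\beta)F_{i+1}+2\beta|y_{i+1}|$. By (17) it is at most $\max\{F_{i+1},F_i\}$.
- By (c), the terms involving block $\circ$ equal $F_\circ\le\theta Z$ or $F_1\le\max\{F_i,F_{i+1}\}$.
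- Finally $\|x\|\le3Z$, so $\frac\theta4\|x\|<F_i$.

Steps 5–7 together form an induction on $n$. They show that the subgradients chosen in Step 2 are valid.

**Step 8: the end of the phase.** By (16) and $z_{i+1}\le2.1Z$, the phase ends within $80T$ steps. At that point $F_{i+1}\ge F_i$. Using (17), the new value $Z':=z_{i+1}$ satisfies
$$Z'\ge\frac{F_i-|y_{i+1}|}\theta\ge\Big(2-\frac49-O(\eta)\Big)Z\ge\frac32Z.$$
In particular $z_{i+1}$ has increased by at least $Z$. By (15), this took at least $c_1T$ steps for an absolute constant $c_1>0$. The constant in (15) uses only (13) and the upper bound $80T$, so the choice of $c_1$ is not circular. This proves (d) for the next phase.

Claim (a) follows from $Z'\ge\frac32Z$ and $z_i\le Z$. Claim (b) follows from (17) and $|y_i|=\ell_i\le\theta z_i$. Claim (c) follows from $E_i=0$, since block $\circ$ has not moved.

By induction the phases continue forever. Each lasts at most $80T$ steps and multiplies $Z$ by at least $3/2$, and $f(x^k)\ge\theta Z/2$ throughout. Therefore
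$$\liminf_{k\to\infty}\frac1k\log f(x^k)\ge\frac{\log(3/2)}{80T}\ge c\min\{1,\ d(1-\beta_2)\}.\qquad∎$$
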